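# A dichotomy for large covariance matrices built from sparse matrices and their inverses

Claude

*Autonomous unpublished manuscript*

## Summary

We classify the covariance models obtained from a fixed number of sparse, well-conditioned matrices by addition, inversion and sparse changes of variables. The data are $n$ Gaussian observations of $p$ variables, and the bounds on row sparsity and conditioning are fixed. If the model is a matrix continued fraction, its minimax rate in the spectral norm is $(n^{-1}\log p)^{1/2}$, and one positive definite estimator, defined by convex optimization, attains it. Every other model has the rate $(p/n)^{1/2}$ of an unstructured covariance matrix, provided that the sparsity bound is large enough, or that it is at least three and the conditioning bound is large enough. Thus a sum of two independent Markov fields of degree three can require order $p$ observations, although each field alone requires order $\log p$. The proof uses high-dimensional expanders to produce a dense rank-one perturbation exactly from sparse matrices. The construction also gives the minimax rate for bounded-degree graphical models with hidden variables, and a reduction from sparse principal component analysis.

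*Some key words:* Continued fraction; Convex optimization; Hidden variable; High-dimensional expander; Minimax rate; Sparsity.

## 1. Introduction

Sparsity makes covariance estimation possible when variables far outnumber observations. With bounded eigenvalues and boundedly many nonzero entries per row, the minimax rate in the spectral norm is $(n^{-1}\log p)^{1/2}$, whether the zeros are in the covariance matrix (Cai & Zhou, 2012) or in its inverse (Cai et al., 2016). Rothman (2012) and Xue et al. (2012) obtained positive definite sparse covariance estimators from convex programs. Rothman observed that sparse covariance and sparse precision matrices are usually studied apart, because zeros rarely survive inversion. Statistical models mix them nonetheless: adding independent effects adds covariance matrices, while combining independent measurements adds precision matrices. We ask which mixtures keep the benefit of sparsity, and whether one estimator can handle all that do.

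We write $\|M\|$, $\|M\|_F$ and $|M|_\infty$ for the spectral norm, Frobenius norm and largest absolute entry of $M$, and $|M|$ for its determinant. The relations $\succ$ and $\succeq$ refer to the positive definite order. The graph of a symmetric matrix has an edge for each nonzero off-diagonal pair. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. Constants may depend on the model, but not on $n$ or $p$.

The closest earlier work is that of Janzamin & Anandkumar (2014). They decompose a covariance matrix into a sparse matrix and the inverse of a sparse matrix, under incoherence and conditions linking the supports and signs of the two parts. Zwiernik (2023) places linear restrictions on a known function of the covariance matrix. Chandrasekaran et al. (2012) study graphical models with hidden variables, with guarantees requiring $n$ of at least order $p$; see also Ren & Zhou (2012). There the effect of a hidden variable is spread over many observed ones, so a cost of order $p$ is to be expected.

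We show that the same cost arises when every variable, observed or hidden, has at most three neighbours. The reason is an exact identity. For infinitely many $m$ and every $v\in\{\pm m^{-1/2}\}^m$, there are uniformly well-conditioned matrices $A_1,A_2\succ0$, of order $O(m)$ and with graphs of degree at most three, such that
$$
A_1^{-1}+A_2^{-1}=\begin{pmatrix}\Gamma&0\\0&cI+\theta vv^{\mathrm T}\end{pmatrix}.\tag{1}
$$
Here $\Gamma$ does not depend on $v$, and $c,\theta>0$ are constants. The sparse matrices determine $v$, but the only trace of $v$ in the data is a dense perturbation with entries of order $1/m$. Theorem 1 shows that this obstruction is present in every model other than a continued fraction, once the sparsity and conditioning bounds permit it.

## 2. Models built from sparse matrices

### 2·1. *Methodology*

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma_0)$ vectors and let $S=n^{-1}\sum_iX_iX_i^{\mathrm T}$. Let $\mathcal W_p(k,\kappa)$ be the set of $p\times p$ matrices with singular values in $[\kappa^{-1},\kappa]$ and at most $k$ nonzero off-diagonal entries in each row and column. Let $\mathcal S_p(k,\kappa)$ consist of its symmetric positive definite members.

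A *formula* is an expression built from symbols $A_1,A_2,\ldots$ by sums $F+G$, inversions $F^{-1}$ and transformations $W_jFW_j^{\mathrm T}$. Each $A_i$ occurs once, each $W_j$ occurs in one transformation, and $(F^{-1})^{-1}$ is always simplified to $F$. The model $\mathcal M_p(F,k,\kappa)$ is the set of values of $F$ for $A_i\in\mathcal S_p(k,\kappa)$ and $W_j\in\mathcal W_p(k,\kappa)$. Its members have eigenvalues in a fixed interval $[c,C]$.

Call a formula *plain* if it contains no inversion. Call it a *continued fraction* if every sum in it has a plain summand and every transformation in it acts on a plain formula. Equivalently, it has the form
$$
F_0+[F_1+\{F_2+\cdots+F_r^{-1}\}^{-1}]^{-1}\qquad(r\ge0),
$$
where the $F_i$ are plain and $F_0$ may be absent. Thus $A_1$, $A_1^{-1}$ and $A_1+(A_2+A_3^{-1})^{-1}$ are continued fractions, while $A_1^{-1}+A_2^{-1}$ and $W_1A_1^{-1}W_1^{\mathrm T}$ are not.

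Our estimator looks for combinations of a few variables that are nearly uncorrelated with all variables outside a small set. Single variables have this property when $\Sigma_0$ is sparse, and regression residuals have it when $\Sigma_0^{-1}$ is sparse.

Fix an integer $K$ and numbers $\lambda,\tau>0$. For each nonempty $T\subset\{1,\ldots,p\}$ with at most $K$ elements, let $Z_T\succeq0$ be a matrix variable that vanishes outside $T\times T$, and put
$$
c_T(Z_T)=\max_{j\notin T}(SZ_TS)_{jj}+K\lambda^2\operatorname{tr}(Z_T),
$$
an empty maximum being zero. Solve the semidefinite program
$$
\text{minimize}\quad\max_i\sum_{T\ni i}c_T(Z_T)\qquad\text{subject to}\quad\sum_TZ_T\succeq I.\tag{2}
$$
Taking the solution with the least $\sum_T\|Z_T\|_F^2$ makes the procedure equivariant under permutations of the variables. With $P_T$ the coordinate projection onto $T$, define
$$
Q=\Big(\sum_TP_TSZ_T\Big)\Big(\sum_TZ_T\Big)^{-1},\qquad
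\hat\Sigma=\mathop{\rm argmin}_{\Sigma\succ0}\big(\|\Sigma-Q\|_F^2/2-\tau\log|\Sigma|\big).\tag{3}
$$
The last step is the barrier problem of Rothman (2012) without its lasso term. It replaces each eigenvalue $x$ of $(Q+Q^{\mathrm T})/2$ by $\{x+(x^2+4\tau)^{1/2}\}/2$, so $\hat\Sigma\succ0$ for every sample. The estimator uses the model only through $K$. It does not try to recover the $A_i$ or $W_j$, which need not be identifiable.

### 2·2. *Asymptotic analysis*

For a class $\mathcal M$ of covariance matrices, let $\rho(\mathcal M)=\inf_{\tilde\Sigma}\sup_{\Sigma_0\in\mathcal M}E\|\tilde\Sigma-\Sigma_0\|$, where the infimum is over all estimators. Rates below hold for all $n\ge1$ and all $p$ above a constant. All proofs are deferred to the Appendix.

**Theorem 1.** *Fix a formula $F$, an integer $k\ge0$ and $\kappa>1$.*

(i) *If $F$ is a continued fraction, then*
$$\rho\{\mathcal M_p(F,k,\kappa)\}\asymp\min\{1,(n^{-1}\log p)^{1/2}\}.$$
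*When $\log p\le n$, this rate is attained by (3) with $\lambda^2=\tau=n^{-1}\log p$ and any fixed $K\ge K_0(F,k)$.*

(ii) *If $F$ is not a continued fraction, there are constants $\kappa_0(F)$ and $k_0(F,\kappa)$ such that*
$$\rho\{\mathcal M_p(F,k,\kappa)\}\asymp\min\{1,(p/n)^{1/2}\}$$
*whenever $k\ge k_0(F,\kappa)$, and also whenever $k\ge3$ and $\kappa\ge\kappa_0(F)$.*

In the family used for the lower bound in (ii), only the signs of the entries of the $A_i$ and $W_j$ vary. Knowing all the graphs therefore does not help. The first alternative in (ii) allows every factor to be arbitrarily close to the identity.

Some condition on $(k,\kappa)$ is necessary, as $F=A_1^{-1}+A_2^{-1}$ shows. A row of $(I-A_i)^j$ has at most $(k+1)^j$ nonzero entries and Euclidean norm at most $(\kappa-1)^j$. If $(k+1)(\kappa-1)^2<1$, the Neumann series therefore bounds the rows of $\Sigma_0$ in $\ell_q$ for some $q<1$. Thresholding is then consistent when $\log p=o(n)$ (Bickel & Levina, 2008). If $k\le2$, a row of $(I-A_i/\kappa)^j$ has at most $2j+1$ nonzero entries, and the same conclusion holds for every $\kappa$. Degree three is thus the least possible for this formula.

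The upper bound in (i) needs only the following property, which all continued fractions have.

*Assumption* 1. There is an invertible matrix $B$ with $\|B\|\,\|B^{-1}\|\le\beta$ such that each row and each column contains at most $K$ positions where $B$ or $\Sigma_0B$ is nonzero.

**Theorem 2.** *Let $\Sigma_0\succeq0$ satisfy Assumption 1, let $S$ be any symmetric matrix, and put $\eta=|S-\Sigma_0|_\infty$. For all $\lambda,\tau>0$,*
$$
\|\hat\Sigma-\Sigma_0\|\le4\beta^2K^3\max(\lambda,\eta^2/\lambda)+\tau^{1/2}.
$$

This bound is deterministic, so it can be combined with entrywise bounds for non-Gaussian data. It also applies on the correlation scale used by Rothman (2012), since rescaling the variables changes only $\beta$ in Assumption 1. We do not claim that the power of $K$ is optimal.

We next consider hidden variables. Let $\mathcal H_{p,h}(k,\kappa)$ be the set of $p\times p$ principal submatrices of $A^{-1}$, for $A\in\mathcal S_{p+h}(k,\kappa)$. These are the observed covariance matrices of Markov fields of degree at most $k$ with $h$ unobserved variables.

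**Theorem 3.** *There are constants $\kappa_0$ and $k_0(\kappa)$ with the following property. Fix $k$ and $\kappa>1$ such that either $k\ge k_0(\kappa)$, or $k\ge3$ and $\kappa\ge\kappa_0$. Then, uniformly in $1\le h\le p$,*
$$
\rho\{\mathcal H_{p,h}(k,\kappa)\}\asymp\min[1,\{n^{-1}h\log(ep/h)\}^{1/2}].
$$

In particular, hiding a fixed fraction of the variables removes the whole minimax advantage of sparsity.

## 3. Computation

### 3·1. *Size of the convex program*

Program (2) optimizes over matrices of factor width $K$ in the sense of Boman et al. (2005). It has at most $p^K$ blocks of order at most $K$, so its size is polynomial for fixed $K$. Screening makes the number of blocks linear in $p$ at fixed accuracy.

*Remark* 1. Join $i\ne j$ when $|s_{ij}|>2\lambda$, and keep in (2) only the sets $T$ that are connected in the square of this graph. If Assumption 1 holds and $\eta\le\lambda$, then at most $p(1+\|\Sigma_0\|^2/\lambda^2)^{4K}$ sets remain, and $\|\hat\Sigma-\Sigma_0\|\le9\beta^2K^{7/2}\lambda+\tau^{1/2}$.

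### 3·2. *Computational cost under Frobenius loss*

A single perturbation such as that in (1) is negligible under the loss $p^{-1}\|\tilde\Sigma-\Sigma_0\|_F^2$, and under this loss every formula is statistically easy. However, many perturbations can be superposed, and this creates a computational obstacle. Below, algorithms use real arithmetic and may draw uniform and Gaussian random variables.

**Theorem 4.** (i) *For any fixed $F$, $k$ and $\kappa$, some estimator satisfies $p^{-1}E\|\tilde\Sigma-\Sigma_0\|_F^2\le Cn^{-1}\log(np)$ throughout $\mathcal M_p(F,k,\kappa)$.*

(ii) *For each $\varepsilon\in(0,1/4)$ there are constants $k,\kappa,\theta>0$ and integers $m\asymp n^{1/2+\varepsilon}$ with the following property. Suppose that, for $p=2n^2$, a polynomial-time estimator satisfies $p^{-1}E\|\tilde\Sigma-\Sigma_0\|_F^2\le Cn^{-1/2-2\varepsilon}$ throughout $\mathcal M_p(A_1^{-1}+A_2^{-1},k,\kappa)$. Let $v\in\mathbb R^{n^2}$ equal $m^{-1/2}$ on a uniformly random set of $m$ coordinates and zero elsewhere. Then a polynomial-time algorithm, given $2n$ observations from $N(0,I+\theta vv^{\mathrm T})$, finds a unit vector $\hat v$ with $|\hat v^{\mathrm T}v|\to1$ in probability.*

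The last task is sparse principal component analysis with $n$ polynomially smaller than $m^2$, which is widely conjectured to be intractable. Berthet & Rigollet (2013) and Brennan & Bresler (2019) give evidence based on the planted clique problem. Part (ii) is a reduction; the gap between the exponents $1$ and $1/2$ is conditional on that conjecture.

## 4. Examples

### 4·1. *Filtering and smoothing*

Consider a Gaussian random walk in $\mathbb R^p$ with initial covariance $P_0$ and increment covariances $Q_t$. It is observed at times $t\ge1$ with independent errors of precision $J_t$. All these matrices are unknown members of $\mathcal S_p(k,\kappa)$, and an error covariance is to be estimated from $n$ independent error vectors. The filtering covariance satisfies
$$P_t=\{(P_{t-1}+Q_{t-1})^{-1}+J_t\}^{-1}.$$
It is a continued fraction, so for fixed $t$ it can be estimated to fixed accuracy from order $\log p$ vectors.

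One further observation gives the smoothing covariance $\{P_t^{-1}+(Q_t+J_{t+1}^{-1})^{-1}\}^{-1}$. For $t\ge1$ this is not a continued fraction, and under the conditions of Theorem 1(ii) it requires order $p$ vectors. The least favourable graphs are expanders, so this conclusion does not extend automatically to spatial lattices.

### 4·2. *Simultaneous equations*

Let $WX=e$, where $W\in\mathcal W_p(k,\kappa)$ and feedback is allowed. If $e$ has a sparse precision matrix $A$, then $\Sigma_0=(W^{\mathrm T}AW)^{-1}$ and Theorem 1(i) applies. If $e$ has a sparse covariance matrix $A$, then $\Sigma_0=(W^{\mathrm T}A^{-1}W)^{-1}$, which falls under Theorem 1(ii).

## Appendix

### *Proofs of the main results*

Let $\|M\|_{(r)}$ be the largest spectral norm of an $r\times r$ principal submatrix of $M$. For $\|\Sigma_0\|\le C$, a given such submatrix of $S-\Sigma_0$ has norm at most $C(y^{1/2}+y)$, where $y=(r+x)/n$, with probability at least $1-2e^{-x}$ (Vershynin, 2018, §4.7). A union bound gives
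$$
E\|S-\Sigma_0\|_{(r)}^2\le Cn^{-1}r\log(ep/r)\tag{A1}
$$
whenever the right side is bounded. Below, a family of matrices is called *sparse* if the number of nonzero entries per row and column is bounded.

The first lemma is the usual Fano argument for spiked covariance matrices; compare Cai et al. (2015).

**Lemma A1.** *Let $\mathcal V$ be a set of $N\ge16$ unit vectors with pairwise inner products in $[-1/2,1/2]$. Suppose that $\mathcal M$ contains $\operatorname{diag}\{\Sigma_u,c_u(I+\theta_uvv^{\mathrm T})\}$ for all $v\in\mathcal V$ and $u\in[0,u_0]$, where the first block may be absent. Suppose that $c_u\ge c$, and that $\theta_u$ is a continuous function, free of $n$ and $p$, with $\theta_0=0\ne\theta_{u_0}$. Then $\rho(\mathcal M)\ge c\min\{1,(n^{-1}\log N)^{1/2}\}$.*

*Proof.* Choose $u$ so that $\theta=\theta_u$ satisfies $|\theta|=\min\{1/2,|\theta_{u_0}|,(n^{-1}\log N)^{1/2}\}$. The Kullback–Leibler divergence of each sample law from that with covariance $\operatorname{diag}(\Sigma_u,c_uI)$ is
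$$n\{\theta-\log(1+\theta)\}/2\le n\theta^2/2\le(\log N)/2.$$
By Fano's inequality, any rule for identifying $v$ has average error probability at least $1/4$. Distinct matrices in the family are at least $3^{1/2}c_u|\theta|/2$ apart in the spectral norm. □

The next lemma uses a coset complex of the kind constructed by Kaufman & Oppenheim (2018); see also Harsha & Saptharishi (2019). Its spectral gap comes from the method of Garland (1973), expressed through angles between invariant subspaces as in Ershov & Jaikin-Zapirain (2010). These ingredients are known. We prove the consequence that we need.

**Lemma A2.** *There is an infinite set $\mathcal D$ of positive integers, with consecutive ratios at most $5^9$, such that for $m\in\mathcal D$ there are sparse matrices $V\in\mathbb R^{25m\times m}$ and $L\in\mathbb R^{25m\times25m}$ satisfying*
$$
I/10\preceq L\preceq7I,\qquad V^{\mathrm T}L^{-1}V=I-11^{\mathrm T}/m.
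$$

*Proof.* For $s\ge3$, consider $3\times3$ matrices over $\mathbb F_5[t]/(t^s)$, with matrix units $E_{ij}$ and indices taken modulo three. Let $H_i=\{I+xtE_{i,i+1}:x\in\mathbb F_5\}$. Let $G_s$ be the group generated by $H_1,H_2,H_3$, and let $N_i$ be the subgroup generated by $H_i$ and $H_{i+1}$. Then $N_i$ consists of the 125 matrices
$$I+xtE_{i,i+1}+ytE_{i+1,i+2}+zt^2E_{i,i+2}.$$
Put $m=3\operatorname{card}(G_s)/125$, and let $\mathcal D$ be the set of these numbers.

Reduction maps $G_{s+1}$ onto $G_s$ with a kernel of size at most $5^9$. Over $\mathbb F_5[t]$, the product $(I+tE_{12})(I+tE_{23})(I+tE_{31})$ has trace $3+t^3$. This is not algebraic over $\mathbb F_5$, so the product has infinite order. Hence $\mathcal D$ is infinite.

In $\mathbb R^{G_s}$, let $\mathcal E_i$ be the space of functions constant on each coset $gH_i$. Let $\mathcal F_i$ be the corresponding space for $N_i$, with orthogonal projection $\Pi_i$. We claim that
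$$
|\langle f,f'\rangle-\langle\Pi_if,\Pi_if'\rangle|\le5^{-1/2}\|f\|\,\|f'\|\qquad(f\in\mathcal E_i,\ f'\in\mathcal E_{i+1}).\tag{A2}
$$
On a coset of $N_i$, with coordinates $(x,y,z)$, the function $f$ depends only on $(y,z)$ and $f'$ depends only on $(x,z-xy)$. Their inner product on that coset is therefore the bilinear form of the incidence matrix $R$ between the 25 points and the 25 nonvertical lines of $\mathbb F_5^2$. With $J$ the $5\times5$ matrix of ones, $RR^{\mathrm T}=5I+(J-I)\otimes J$. Thus $R$ has singular value 5 on constant vectors and norm $5^{1/2}$ on their orthogonal complement. Each point and each line represents five group elements, so (A2) holds on the coset. Summing over cosets and applying the Cauchy–Schwarz inequality proves the claim.

Define $V:\bigoplus_i\mathcal F_i\to\bigoplus_i\mathcal E_i$ and $U:\bigoplus_i\mathcal E_i\to\mathbb R^{G_s}$ by
$$(Vw)_i=w_i-w_{i-1},\qquad Uf=f_1+f_2+f_3.$$
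The two direct sums have dimensions $m$ and $25m$. In the orthonormal bases of normalized coset indicators, $V$ and $U$ have at most 50 nonzero entries per row and column. Moreover $UV=0$, $\|V\|^2\le4$, $\|U\|^2\le3$ and $(V^{\mathrm T}f)_i=\Pi_i(f_i-f_{i+1})$. By (A2),
$$
\|Uf\|^2\ge(1-2/5^{1/2})\|f\|^2+2\sum_i\langle\Pi_if_i,\Pi_if_{i+1}\rangle\ge\|f\|^2/10-\|V^{\mathrm T}f\|^2.
$$
Hence $L=VV^{\mathrm T}+U^{\mathrm T}U$ is sparse and has the stated eigenvalue bounds.

Since $LV=VV^{\mathrm T}V$, we have $(V^{\mathrm T}L^{-1}V)V^{\mathrm T}V=V^{\mathrm T}V$. So $V^{\mathrm T}L^{-1}V$ is the identity on the orthogonal complement of $\ker V$, and it vanishes on $\ker V$. If $Vw=0$, then $w_1=w_2=w_3$ is invariant under all three $H_i$ and is therefore constant. Thus $\ker V$ is spanned by the vector of ones. □

For $\Omega\succ0$ with inverse $\Gamma$, and a matrix $E$ with the same number of columns, define
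$$
M(\Omega,E)=\begin{pmatrix}\Omega+E^{\mathrm T}E&-E^{\mathrm T}\\-E&I\end{pmatrix},\qquad
M(\Omega,E)^{-1}=\begin{pmatrix}\Gamma&\Gamma E^{\mathrm T}\\E\Gamma&I+E\Gamma E^{\mathrm T}\end{pmatrix}.\tag{A3}
$$
These are the precision and covariance matrices of $(Y,EY+Z)$, for independent $Y\sim N(0,\Gamma)$ and $Z\sim N(0,I)$. The extreme eigenvalues of $M(\Omega,E)$ are within a factor $(1+\|E\|)^2$ of those of $\operatorname{diag}(\Omega,I)$.

**Lemma A3.** *For $m\in\mathcal D$ there is a sparse $\Omega\succ0$, of any prescribed order at least $Cm$, whose inverse has last $m\times m$ block $aI+b11^{\mathrm T}/m$. Here $a,b,C>0$ do not depend on $m$. Calling the last $m$ vertices outputs, we may require either of the following:*

(a) *$\|\Omega-I\|\le\delta$, for any given $\delta>0$, on which the constants and the sparsity then depend;*

(b) *$\Omega$ has degree at most three and eigenvalues in a fixed interval $[c,C]$, and each output has exactly one neighbour, which has degree two and is adjacent to no other output.*

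*Proof.* It suffices to find $\Omega$ of order at most $Cm$, since an identity block can be prefixed.

For (a), take $\epsilon\in(0,1/4)$ and a polynomial $g$ with $|xg(x)^2-1|\le\epsilon$ on $[1/10,7]$. The matrices $L_1=Lg(L)^2$ and $V_1=g(L)V$ are sparse. They satisfy $\|L_1-I\|\le\epsilon$ and $V_1^{\mathrm T}L_1^{-1}V_1=I-11^{\mathrm T}/m$, whence $\|V_1\|^2\le1+\epsilon$. Put
$$
\Omega=\begin{pmatrix}L_1(2L_1-I)&\epsilon(2L_1-I)V_1\\ \epsilon V_1^{\mathrm T}(2L_1-I)&I+2\epsilon^2V_1^{\mathrm T}V_1\end{pmatrix}.
$$
Then $\|\Omega-I\|=O(\epsilon)$. The first block is positive definite, and its Schur complement is
$$
I+2\epsilon^2V_1^{\mathrm T}V_1-\epsilon^2V_1^{\mathrm T}(2I-L_1^{-1})V_1=I+\epsilon^2(I-11^{\mathrm T}/m).
$$
The inverse of this matrix is $(I+\epsilon^211^{\mathrm T}/m)/(1+\epsilon^2)$, which proves (a).

For (b), start from (a) with $\delta=1/2$, and let $k_1$ bound the degree. We use exact Gaussian versions of the subdivision and fork gadgets of Oliveira & Terhal (2008). Passing from $\Omega$ to $M(\Omega,E)$ preserves the covariance of the existing variables. A row $e_i^{\mathrm T}-\omega_{ij}e_j^{\mathrm T}$ of $E$ removes the edge $ij$ and joins a new vertex to $i$ and $j$. A row $e_i^{\mathrm T}-\omega_{ij}e_j^{\mathrm T}-\omega_{il}e_l^{\mathrm T}$ removes $ij$ and $il$, creates $jl$, and joins a new vertex to $i$, $j$ and $l$.

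If an original vertex $i$ has degree at least three, apply the first operation to two of its edges. Then apply the second to $i$ and its two new neighbours. The degree of $i$ falls by one, the three new vertices have degree three, and no other degree changes. No edge between original vertices is created.

This step can be performed simultaneously at pairwise nonadjacent original vertices. The two matrices $E$ involved are sparse with bounded entries, so their norms are bounded. Colour the original graph properly with $k_1+1$ colours and treat the colours in turn. After at most $2k_1(k_1+1)$ uses of (A3), original vertices have degree at most two, the others have degree three, and the eigenvalues remain in a fixed interval $[c,C]$.

Finally use (A3) twice more, first to append a noisy copy of each output and then to append a noisy copy of each copy. The last $m$ variables have covariance $(a+2)I+b11^{\mathrm T}/m$ and satisfy (b). □

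*Proof of Theorem* 1(ii). For the upper bound, use $S$ and (A1) if $p\le n$, and use $I$ otherwise.

For the lower bound, take a smallest subformula $F'$ of $F$ that is not a continued fraction. It is $F_1+F_2$ or $WF_1W^{\mathrm T}$, where each $F_i$ is a continued fraction that is not plain. Such an $F_i$ has the form $G_0+(G_1+G_2)^{-1}$, where $G_1$ is plain and $G_0$ and $G_2$ may be absent. Leave one symbol $A$ of $G_1$ free and set all other matrices in $F_i$ to $I$. Then $F_i=\alpha_iI+(A+d_iI)^{-1}$ for constants $\alpha_i,d_i\ge0$. For constants $\gamma_i>0$ specified below, the choice $A=\gamma_iM_i-d_iI$ gives
$$F_i=\alpha_iI+\gamma_i^{-1}M_i^{-1}.$$

Choose $m\in\mathcal D$ with $m\asymp p$ such that Lemma A3 supplies $\Omega=\Gamma^{-1}$ of order $p-m$. For $z\in\{\pm1\}^m$, let $v=m^{-1/2}z$ and $E=(0,\operatorname{diag}z)\in\mathbb R^{m\times(p-m)}$. Then $EE^{\mathrm T}=I$ and $E\Gamma E^{\mathrm T}=aI+bvv^{\mathrm T}$, while $E^{\mathrm T}E$ does not depend on $z$. Let $0\le u\le u_0$.

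If $F'=F_1+F_2$, take $M_1=M(\Omega,\gamma_1uE)$ and $M_2=M(\Omega,-\gamma_2uE)$. By (A3), the off-diagonal blocks of $F'$ cancel and its first block does not depend on $z$. Its second block is
$$
(\alpha_1+\alpha_2+\gamma_1^{-1}+\gamma_2^{-1})I+(\gamma_1+\gamma_2)u^2(aI+bvv^{\mathrm T}).
$$
This includes (1) as a special case.

If $F'=WF_1W^{\mathrm T}$, take $M_1=\operatorname{diag}(\Omega,I)$. Then $F_1=\operatorname{diag}(\Phi,\mu I)$, where $\Phi=\alpha_1I+\gamma_1^{-1}\Gamma$ and $\mu=\alpha_1+\gamma_1^{-1}$. Put
$$
W=\begin{pmatrix}\Omega&-u\mu^{-1}\Omega\Phi E^{\mathrm T}\\uE&I\end{pmatrix},
$$
which is sparse because $\Omega\Phi=\alpha_1\Omega+\gamma_1^{-1}I$. The off-diagonal blocks of $F'$ again vanish. Its first block, $\Omega\Phi\Omega+u^2\mu^{-1}\Omega\Phi E^{\mathrm T}E\Phi\Omega$, does not depend on $z$. Its second block is
$$\mu I+u^2\{\alpha_1I+\gamma_1^{-1}(aI+bvv^{\mathrm T})\}.$$

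We check that these choices belong to the model under each alternative. Given $\kappa>1$, use Lemma A3(a) and $\gamma_i=1+d_i$, so that $A=I+\gamma_i(M_i-I)$. For small $\delta$ and $u_0$, all the chosen matrices are within $1-\kappa^{-1}$ of $I$. Their sparsity is bounded by some $k_0(F,\kappa)$.

For $k\ge3$, use Lemma A3(b). Take $\gamma_i$ so large that $\gamma_iM(\Omega,E')-d_iI\succeq I$ whenever $\|E'\|\le1$. Then take $u_0\le\min_i\gamma_i^{-1}$ small enough that the singular values of $W$ stay bounded away from zero. All singular values now lie in $[\kappa_0^{-1},\kappa_0]$ for some $\kappa_0(F)$. Relative to $\Omega$, the graph of $M_i$ gains at most one pendant vertex at each output. In $W$, the rows of the outputs and of their neighbours gain at most one entry each, as do the output columns. Each of the last $m$ rows and columns has at most two off-diagonal entries. The bound of three therefore holds throughout.

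In both cases $F'$ is block diagonal, with first block free of $z$ and second block $x_uI+y_uvv^{\mathrm T}$. Here $x_u>0$ is continuous and $y_u$ is a positive constant times $u^2$. Set all matrices outside $F'$ to $I$. Then $F=\psi(F')$, where $\psi$ is a composition of reciprocals and additions of positive constants, and so is continuous and strictly monotone on $(0,\infty)$. Thus $F$ has the form in Lemma A1, with
$$c_u=\psi(x_u),\qquad\theta_u=\psi(x_u+y_u)/\psi(x_u)-1.$$
By Hoeffding's inequality, a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise inner products in $[-1/2,1/2]$ has at least $e^{m/8}/2$ elements. Lemma A1 completes the proof. □

*Proof of Theorem* 2. Scale $B$ so that $\|B^{-1}\|=1$ and $\|B\|\le\beta$. Let $b_j$ be its $j$th column, and let $T_j$ be the union of the supports of $b_j$ and $\Sigma_0b_j$. Each $T_j$ has at most $K$ elements, each index belongs to at most $K$ of the $T_j$, and $\|b_j\|_1^2\le K\beta^2$. Put $\nu=\max(1,\eta/\lambda)$.

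The choice $Z_T=\sum_{j:T_j=T}b_jb_j^{\mathrm T}$ is feasible in (2), because $BB^{\mathrm T}\succeq I$. For $l\notin T_j$ we have $(Sb_j)_l^2\le K\beta^2\eta^2$. Since $c_T$ is subadditive, the optimal value $\zeta$ of (2) satisfies
$$
\zeta\le2K^2\beta^2\nu^2\lambda^2.\tag{A4}
$$

Now let $(Z_T)$ solve (2), write $c_T=c_T(Z_T)$, and put $D_T=(\Sigma_0-P_TS)Z_T^{1/2}$. A row of $(\Sigma_0-S)Z_T^{1/2}$ has squared norm at most $K\eta^2\operatorname{tr}(Z_T)$. Row $l$ of $SZ_T^{1/2}$ has squared norm $(SZ_TS)_{ll}$. Hence each row of $D_T$ has squared norm at most $2\nu^2c_T$, and
$$\|D_T^{\mathrm T}b_j\|^2\le2K\beta^2\nu^2c_T.$$
Although $D_T$ may be dense, we have the exact cancellation
$$
D_T^{\mathrm T}b_j=Z_T^{1/2}\Sigma_0b_j-Z_T^{1/2}SP_Tb_j=0\qquad(T\cap T_j=\emptyset).
$$
Each $T$ meets at most $K^2$ of the $T_j$, and the sum of $c_T$ over the sets meeting a given $T_j$ is at most $K\zeta$. Let $D$ be the horizontal concatenation of the $D_T$. For any $x$,
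$$
\|D^{\mathrm T}Bx\|^2\le K^2\sum_jx_j^2\sum_{T:\,T\cap T_j\ne\emptyset}\|D_T^{\mathrm T}b_j\|^2\le2K^4\beta^2\nu^2\zeta\|x\|^2.\tag{A5}
$$
With (A4), this gives $\|D\|\le2K^3\beta^2\nu^2\lambda$.

Let $H$ be the horizontal concatenation of the $Z_T^{1/2}$, so that $HH^{\mathrm T}\succeq I$. Then $\Sigma_0-Q=DH^{\mathrm T}(HH^{\mathrm T})^{-1}$, whence $\|Q-\Sigma_0\|\le\|D\|$. The symmetric part of $Q$ obeys the same bound, so its eigenvalues are at least $-\|D\|$. The barrier step raises an eigenvalue $x$ by at most $\max(-x,0)+\tau^{1/2}$. Therefore $\|\hat\Sigma-\Sigma_0\|\le2\|D\|+\tau^{1/2}$. □

*Proof of Theorem* 1(i). Values of plain formulas are sparse, so they satisfy Assumption 1 with $B=I$. If $B$ works for $\Sigma$ and $A$ is sparse, then $B$ works for $\Sigma+A$, with $K$ increased by a bounded factor. Also $\Sigma B$ works for $\Sigma^{-1}$, with $\beta$ multiplied by the condition number of $\Sigma$. By induction, Assumption 1 holds throughout the model with $K=K_0(F,k)$ and bounded $\beta$. If $\log p\le n$, the upper bound follows from Theorem 2 and (A1) with $r=2$. Otherwise use $I$.

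For the lower bound, set one symbol $A_i$ to $I+ue_je_j^{\mathrm T}$, with $0\le u\le\kappa-1$, and set all other matrices to $I$. The value of $F$ is $\psi(A_i)$ for a continuous, strictly monotone $\psi$. Apply Lemma A1 with $\mathcal V=\{e_1,\ldots,e_p\}$. □

*Proof of Theorem* 3. If $h$ is below a constant, the matrices $I+ue_je_j^{\mathrm T}$ give the lower bound. Otherwise choose $m\in\mathcal D$ with $m\asymp h$ and $4\le m\le p/16$, such that Lemma A3 supplies a hidden vector of dimension $h$. Use version (a) or (b) according to the hypothesis on $(k,\kappa)$.

On a set of $m$ observed coordinates, put $u$ times the outputs plus independent standard normal noise. Let the other observed coordinates be independent with variance $1+au^2$. By (A3), the joint precision matrix belongs to $\mathcal S_{p+h}(k,\kappa)$ for small $u$. The observed covariance is $(1+au^2)I+bu^2vv^{\mathrm T}$, where $v$ is the normalized indicator of the set.

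A random $m$-set meets a given one in more than $m/2$ points with probability at most $2^m(m/p)^{m/2}$. There are therefore at least $\{p/(4m)\}^{m/2}$ such vectors $v$ with pairwise inner products at most $1/2$. Lemma A1 gives the lower bound.

For the upper bound we may assume that $h\log(ep/h)\le n$. Let $r=\min\{p,4k(k+2)h\}$, and let $\tilde\Sigma$ minimize $\|S-\Sigma\|_{(r)}$ over the compact class $\mathcal H_{p,h}(k,\kappa)$. Then $\Delta=\tilde\Sigma-\Sigma_0$ satisfies $\|\Delta\|_{(r)}\le2\|S-\Sigma_0\|_{(r)}$.

By the Schur complement formula, the inverse of a member of the class is a matrix of degree at most $k$ plus a matrix supported on a principal block of order at most $kh$. Hence
$$\Xi=\Sigma_0^{-1}-\tilde\Sigma^{-1}=\Sigma_0^{-1}\Delta\tilde\Sigma^{-1}$$
is supported on a principal block of order at most $2kh$ and on at most $2k+1$ further positions per row and column. If $x$ and $y$ are unit vectors with at most $2kh$ nonzero entries each, the supports of $\Sigma_0^{-1}x$ and $\tilde\Sigma^{-1}y$ together have at most $r$ elements. So $|x^{\mathrm T}\Xi y|\le\kappa^2\|\Delta\|_{(r)}$. This bounds both the norm of the block and every entry of $\Xi$. Therefore
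$$\|\Delta\|\le\kappa^2\|\Xi\|\le(2k+2)\kappa^4\|\Delta\|_{(r)},$$
and (A1) finishes the proof. □

*Proof of Remark* 1. An edge $ij$ requires $|\sigma_{0ij}|>\lambda$, so closed neighbourhoods have at most $1+\|\Sigma_0\|^2/\lambda^2$ elements. Each retained set is the range of a walk of $2K$ steps in the squared graph, with pauses allowed. This gives the count.

In the notation of the proof of Theorem 2, split the support of $b_j$ into its connected components $U$ in the squared graph. Their closed neighbourhoods $\bar U$ in the original graph are disjoint, and each set $T=T_j\cap\bar U$ is retained. Put $w=P_Ub_j$. If $l\notin\bar U$, then $|(Sw)_l|\le2\lambda\|b_j\|_1$. If $l\in\bar U\setminus T_j$, then
$$|(Sw)_l|\le|(Sb_j)_l|+|\{S(b_j-w)\}_l|\le3\lambda\|b_j\|_1.$$
Add $Kww^{\mathrm T}$ to $Z_T$ for each $j$ and $U$. The result is feasible because $b_jb_j^{\mathrm T}\preceq K\sum_Uww^{\mathrm T}$, and it gives $\zeta\le10K^3\beta^2\lambda^2$. Now use (A5) with $\nu=1$ and conclude as before. □

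*Proof of Theorem* 4. For (i), each matrix in the formula has at most $\exp(Cp\log p)$ possible supports and $Cp$ bounded free entries. The formula is Lipschitz in the spectral norm. The model therefore contains a $1/n$-net $\mathcal N$ in that norm with $\log\operatorname{card}(\mathcal N)\le Cp\log(np)$. Let $\tilde\Sigma$ minimize $\|S-\Sigma\|_F$ over $\mathcal N$, and let $\Sigma'\in\mathcal N$ be within $1/n$ of $\Sigma_0$. Then
$$
\|\tilde\Sigma-\Sigma_0\|_F^2\le p/n^2+2\operatorname{tr}\{(S-\Sigma_0)(\tilde\Sigma-\Sigma')\}.
$$
Put $y=\{\log\operatorname{card}(\mathcal N)+x\}/n$. Members of $\mathcal N$ have bounded spectral norm. So Bernstein's inequality for Gaussian quadratic forms and a union bound show that the trace is at most $C(\|\tilde\Sigma-\Sigma'\|_Fy^{1/2}+y)$, with probability at least $1-e^{-x}$. On this event $\|\tilde\Sigma-\Sigma_0\|_F^2\le C(p/n^2+y)$. Integrating over $x$ proves (i).

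For (ii) we hide the unknown vector among others that we generate ourselves, a device used for planted colourings by Kothari et al. (2023). Let $d=n^2$, let $m$ be the least element of $\mathcal D$ above $n^{1/2+\varepsilon}$, and put $r=\lfloor dn^{-\varepsilon/2}/m\rfloor$ and $\ell=\lceil6/\varepsilon\rceil$. Take $\Omega$ of order $26m$, with its constants $a$ and $b$, from the proof of Lemma A3(a) with $\delta=1/2$. It can be constructed in polynomial time. Put $u^2=1/(2a\ell)$ and $\theta=bu^2$. Let $\Omega_*$, of order $d$, be block diagonal with $r$ copies of $\Omega$ and an identity block. This is possible for large $n$, since $rm=o(d)$.

Write $v_1=v$, and draw $v_2,\ldots,v_r$ independently from the same distribution. To each of the first $n$ observations add an independent $N(0,\theta\sum_{i\ge2}v_iv_i^{\mathrm T})$ vector, and prefix an independent $N(0,\Omega_*^{-1})$ vector. Given the $v_i$, this produces a Gaussian sample with covariance
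$$\Sigma_0=\operatorname{diag}(\Omega_*^{-1},\Psi),\qquad\Psi=I+\theta\sum_{i=1}^rv_iv_i^{\mathrm T}.$$
Let $o_j$ be the number of supports containing coordinate $j$, and let $\mathcal A$ be the event that $\max_jo_j<\ell$. Its complement has probability at most $d(rm/d)^\ell\le1/n$.

On $\mathcal A$ the matrix $\Sigma_0$ belongs to the model. To see this, let $Y\sim N(0,\Omega_*^{-1})$. Let $H$ be the matrix that adds $u$ times the outputs of the $i$th copy to the coordinates in the support of $v_i$, for each $i$. Let $Z$ have independent normal coordinates, independent of $Y$, with variances $1-au^2o_j\in[1/2,1]$. The vectors $(Y,\pm HY+Z)$ have precision matrices $M_\pm$ whose degrees and extreme eigenvalues are bounded in terms of $\ell$. Their cross-covariances are opposite, and $\pm HY+Z$ has covariance $\Psi$. Hence $\Sigma_0=(2M_+)^{-1}+(2M_-)^{-1}$, which determines $k$ and $\kappa$.

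Apply the supposed estimator. Let $\tilde\Psi$ be its second diagonal block, and let $\Delta_j$ be the $j$th row of $\Delta=\tilde\Psi-\Psi$. The vectors $v_i$ are exchangeable, and both $\mathcal A$ and the conditional law of the sample are symmetric in them. Therefore
$$
E\Big(1_{\mathcal A}\sum_{j\in\operatorname{supp}v_1}\|\Delta_j\|^2\Big)\le\frac{\ell}{r}E\big(1_{\mathcal A}\|\Delta\|_F^2\big)=O(n^{-\varepsilon/2}).
$$
So some $j$ in the support of $v_1$ has $\|\Delta_j\|=o_P(m^{-1/2})$. Row $j$ of the computable matrix $\tilde\Psi-I-\theta\sum_{i\ge2}v_iv_i^{\mathrm T}$ equals $\theta m^{-1/2}v^{\mathrm T}+\Delta_j$. Normalizing the nonzero rows of this matrix gives at most $d$ unit vectors, one of which is within $o_P(1)$ of $v$.

Let $\hat v$ be the candidate with the largest sample variance in the remaining $n$ observations. Since $\log d=o(n)$, the sample variance in direction $w$ is $1+\theta(w^{\mathrm T}v)^2+o_P(1)$, uniformly over the candidates. Thus $|\hat v^{\mathrm T}v|\to1$ in probability. □
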